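# The Price of Averaging in Almost-Cross-Validation

Claude

*Autonomous unpublished manuscript*

The Almost-Cross-Validation Theorem [1] compares an average of $K$ fits with the best *single* fit. We ask whether it can be improved to compare with the best *average* of $K$ fits, which is the oracle that matches the estimator.

Under the assumptions of [1], this change raises the optimal leading constant to exactly $K$, already for truncated ridge regression with one penalty parameter. For convex penalties in Gaussian linear models, with fitting errors bounded by the noise level $\sigma$, the constant $1+a$ can be kept. The worst-case remainder is then of exact order $\sigma^2/K$ whenever $1+a<K\ll\sqrt{n/\log n}$. For such a fixed $K$, it does not vanish as $n$ grows.

Let $D$ consist of $n$ independent draws from

$$y=g^*(x)+\epsilon,\qquad x\sim\mu,$$

where $\epsilon$ is centered and independent of $x$. There are $K\ge2$ folds $D_k$ of size $n_V$, and each training set $D_{-k}$ has size $m=n-n_V$. Write $\hat g_k(\cdot|\lambda)$ for the fit on $D_{-k}$ with parameter $\lambda\in\Lambda\subset\mathbb R^J$. Fits are assumed not to depend on the order of the training points. Put

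$$CV(\lambda)=\frac1n\sum_{k=1}^K\sum_{i\in D_k}\big(y_i-\hat g_k(x_i|\lambda)\big)^2,\qquad \bar g(\cdot|\lambda)=\frac1K\sum_{k=1}^K\hat g_k(\cdot|\lambda).$$

The estimator is $\hat g_{MCV}=\bar g(\cdot|\hat\lambda)$, where $\hat\lambda$ minimizes $CV$. We use $\|\cdot\|$ for the $L_2(\mu)$ norm and $|\cdot|$ for the Euclidean norm. The two risks to be compared are

$$R(\lambda)=E\|\hat g_1(\cdot|\lambda)-g^*\|^2,\qquad \bar R(\lambda)=E\|\bar g(\cdot|\lambda)-g^*\|^2\le R(\lambda).$$

Take the errors and fits to be bounded, and the fits to be Lipschitz in $\lambda$ in sup norm, with the Lipschitz constant and the range of $\lambda$ polynomial in $n$. Then [1], building on Lecué and Mitchell [2], gives for each $a>0$

$$E\|\hat g_{MCV}-g^*\|^2\le(1+a)\min_\lambda R(\lambda)+O\!\left(\frac{J\log^2n}{n_V}\right).\tag{1}$$

Feng and Simon [3] give a version for sub-Gaussian errors.

It is known that an ensemble can prefer less regularization than its members [4, 5]. The closest work computes limiting risks of subsample ensembles in proportional dimension, for least squares, ridge and separable penalties [6, 7, 8]. Theorem 1 uses the variance reduction near interpolation seen there. To our knowledge the sharp tuning constant, the example in Theorem 2, and the dimension-free bound for arbitrary convex penalties in Theorem 3 are new. Other lower bounds for $K$-fold cross-validation concern the refitted model [9] or risk estimation [10]. Ours concern the estimator $\hat g_{MCV}$, and not all possible procedures.

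Below, $c$ and $C$ are positive constants that are absolute or depend only on the exponent $\kappa$ of Section 2. "With high probability" means with probability tending to one.

## 1 Theorem 1: the leading constant is $K$

Fix $K\ge2$.

**(a)** We always have $R(\lambda)\le K\bar R(\lambda)$. Hence (1) holds with leading term $(1+a)K\min_\lambda\bar R(\lambda)$.

**(b)** For every $\eta>0$ there are a level $G$, depending only on $\eta$, and a sequence of linear models with $|\epsilon|\le1$ that have the following property. Ridge regression truncated to $[-G,G]$, with $\Lambda=[m^{-3},m]$, satisfies the assumptions of (1), and

$$\liminf_n E\|\hat g_{MCV}-g^*\|^2\ge1,\qquad \limsup_n\min_\lambda\bar R(\lambda)\le\frac1K+\eta.$$

So no leading constant below $K$ is compatible with a vanishing remainder. Truncation serves only to meet the boundedness assumption, as in [3].

### Proof

**1. Prove part (a)**

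Let $k\ne l$. Given the data outside $D_k\cup D_l$, the errors $\hat g_k-g^*$ and $\hat g_l-g^*$ are independent and identically distributed. Their expected inner product is therefore nonnegative. Expanding the square in $\bar R$ gives $\bar R\ge R/K$.

**2. Construct the model**

Let $\delta\in(0,1)$ and $\sigma=\delta/\sqrt K$. Define $\gamma\in(0,1)$ and $p$ by

$$\frac{\sigma^2\gamma}{1-\gamma}=(1+\delta)^2,\qquad p=\lfloor\gamma m\rfloor.$$

Let $\xi$ and $\epsilon/\sigma$ be random signs and let $z\sim N(0,I_p)$, all independent. Take $x=(\xi/m,z)$ and $g^*(x)=\xi$.

To make $x$ bounded, replace $z$ by $0$ when $|z|>n$. The chance that this affects the sample or a test point tends to zero. Since the truncated fits are bounded, we may compute all limits as if $z$ were Gaussian.

Write the coefficient vector as $\beta=(m\theta,w)$ and put $d=1-\theta$. On a training set with data $(\xi,Z,\epsilon)$, ridge regression minimizes

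$$\frac1m|\epsilon+d\xi-Zw|^2+\lambda(m^2\theta^2+|w|^2).$$

Comparison with $\beta=0$ gives

$$\lambda(m^2\theta^2+|w|^2)\le4.\tag{2}$$

The derivative of $\beta$ in $\lambda$ has norm at most $|\beta|/\lambda\le2\lambda^{-3/2}$. As $|x|\le n+1$, the smoothness assumption of (1) holds.

With $N$ standard normal, choose $G>1$ so large that

$$E\min\{(1+\delta)^2N^2,(G-1)^2\}>1,\qquad E\big(1+(1+\delta)|N|-G\big)_+^2\le\delta^2.\tag{3}$$

**3. Find what cross-validation selects**

Hoeffding's inequality on a grid of polynomial size, together with smoothness, gives

$$\sup_\lambda\Big|CV(\lambda)-\sigma^2-\frac1K\sum_k\|\hat g_k(\cdot|\lambda)-g^*\|^2\Big|=o_p(1).\tag{4}$$

We use two standard Wishart limits in probability. The least eigenvalue of $Z^TZ/m$ tends to $(1-\sqrt\gamma)^2$, and $\operatorname{tr}(Z^TZ)^{-1}$ tends to $\gamma/(1-\gamma)$.

Put $Z^+=(Z^TZ)^{-1}Z^T$. The matrix $(Z^+)^TZ^+$ has squared Frobenius norm $O_p(1/m)$. Chebyshev's inequality for its three forms in $\epsilon$ and $\xi$ shows that, uniformly in $d\in\mathbb R$,

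$$|Z^+(\epsilon+d\xi)|^2=(1+o_p(1))(\sigma^2+d^2)\frac{\gamma}{1-\gamma}.$$

The normal equations give

$$w=\big(I+m\lambda(Z^TZ)^{-1}\big)^{-1}Z^+(\epsilon+d\xi).\tag{5}$$

Thus $|w|\ge1+\delta-o_p(1)$, uniformly over $\lambda\le1/m$.

The squared error of the truncated fit is at least

$$E\min\{(d\xi-|w|N)^2,(G-1)^2\}\ge E\min\{|w|^2N^2,(G-1)^2\},$$

because shifting a centered normal variable makes its absolute value stochastically larger. By (3), with high probability this exceeds $1$ by a fixed amount, for all $\lambda\le1/m$ and in every fold.

At $\lambda=m$ the squared error tends to $1$, by (2). So (4) gives $\hat\lambda>1/m$ with high probability. On that event (2) forces $|\theta|\le2/\sqrt m$ in every fold. Then $\hat g_{MCV}$ is uniformly within $2/\sqrt m$ of a function of $z$ alone, and its error is at least $1-o(1)$.

**4. Bound the best average**

Take $\lambda=m^{-3}$ and let $H=ZZ^+$. Comparison with $(\theta,w)=(1,Z^+\epsilon)$ gives

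$$|(I-H)(\epsilon+d\xi)|^2\le|(I-H)\epsilon|^2+O_p(1).$$

Here $|(I-H)\xi|^2/m\to1-\gamma$ in probability and $\xi^T(I-H)\epsilon=O_p(\sqrt m)$. Hence $d=o_p(1)$. By (5), the coefficient $w$ in fold $k$ is within $o_p(1)$ of $u_k=Z_{-k}^+\epsilon_{-k}$, and $|u_k|\to1+\delta$ in probability. Writing $\bar u$ for the mean of the $u_k$ and using (3) for the truncation,

$$\|\bar g-g^*\|\le|\bar u|+\delta+o_p(1).$$

Now let $Z$ and $\epsilon$ refer to the full sample. Let $q\in\mathbb R^n$ have blocks $q_k=\epsilon_k-Z_ku_k$. The normal equations of fold $k$ read $Z^T(\epsilon-Zu_k)=Z_k^Tq_k$. Averaging them gives

$$\bar u=Z^+(\epsilon-q/K).$$

Write $Z=UW^{1/2}$ with $W=Z^TZ$. The factors $U$ and $W$ are independent, and $EW^{-1}=I/(n-p-1)$. The vector $q$ depends only on $(U,\epsilon)$, since least squares predictions are unchanged by an invertible linear change of covariates. As $n-p-1\ge n_V$,

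$$E|\bar u|^2\le\frac{E|\epsilon-q/K|^2}{n_V}.$$

Also $E|q|^2/n=\sigma^2+\sigma^2p/(m-p-1)\to\sigma^2+(1+\delta)^2$. Minkowski's inequality and the boundedness of the fits now give

$$\limsup_n\sqrt{\bar R(m^{-3})}\le\sqrt K\sigma+\frac{\sigma+1+\delta}{\sqrt K}+\delta\le\frac1{\sqrt K}+4\delta.$$

Choose $\delta$ small in terms of $\eta$. ∎

## 2 Theorem 2: a lower bound at a fixed noise level

The example above has very little noise and is close to interpolation. We now show that the same loss occurs when the fitting errors are much smaller than the noise, and when refitting on all the data does not help.

From here on, $x\sim N(0,\Sigma)$ in any finite dimension, with $\Sigma$ nonsingular, and $\epsilon\sim N(0,\sigma^2)$. Put $g_\beta(x)=x^T\beta$ and $g^*=g_{\beta^*}$. The fit on a training set $T$ has coefficients

$$\hat\beta_T(\lambda)=\arg\min_{\beta\in\mathcal B}\ \frac1{|T|}\sum_{i\in T}(y_i-x_i^T\beta)^2+P_\lambda(\beta).$$

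We use the following $L_2$ forms of the boundedness and smoothness assumptions.

**A.1.** The set $\mathcal B$ is compact and convex, and $\|g_\beta-g^*\|\le G$ on $\mathcal B$. Each $P_\lambda$ is real-valued and convex, and the minimizer is almost surely unique.

**A.2.** The set $\Lambda\subset[0,n^\kappa]^J$ is a box, and $\|\hat g_k(\cdot|\lambda)-\hat g_k(\cdot|\lambda')\|\le\sigma n^\kappa|\lambda-\lambda'|$ for all $k,\lambda,\lambda'$.

**Theorem 2.** Fix $\eta\in(0,1)$. Let $K=K_n\ge2$ and $r=r_n$ satisfy

$$r^2\le\frac{c\eta^4\sigma^2}{K},\qquad \frac{n_Vr^2}{\sigma^2\log n}\to\infty.$$

There are problems satisfying A.1 and A.2, with $G=\sigma$, $J=1$, $\kappa=20$, $P_\lambda(\beta)=\lambda|\beta|^2$ and $\mathcal B$ a polytope, such that for large $n$

$$E\|\hat g_{MCV}-g^*\|^2\ge(1-\eta)r^2,\qquad \min_\lambda\bar R(\lambda)\le\Big(\frac1K+\eta\Big)r^2.$$

Moreover, for every $\lambda$, a single fit on $m$ points or on all $n$ points has risk at least $(1-\eta)r^2$.

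For fixed $K$, the loss therefore comes arbitrarily close to a factor $K$ at every rate $r^2\to0$ slower than $\log n/n$.

### Proof

The fit makes many discrete choices among irrelevant covariates. A chosen covariate is visibly correlated with the noise in each fold used for training, but not in the omitted fold. Different fits must then choose differently. This device is adapted from tracing arguments in differential privacy [11].

**1. Construct the model**

By scaling, let $\sigma=1$. Let $\delta\le1/10$ be a small absolute multiple of $\eta$. The irrelevant covariates $z\sim N(0,I_p)$ come in $s$ blocks of size $M$, where

$$s=\lceil n/\delta\rceil,\qquad M=\lceil e^{K/\delta}\rceil,\qquad p=sM.$$

Let $t$ be the expected largest absolute value of $M$ independent standard normals. Then $cK/\delta\le t^2\le CK/\delta$ and $t\ge1$. Put

$$b=r/\sqrt s,\qquad \gamma=bst/\sqrt m.$$

The assumptions give $r\le\gamma\le\delta$, $K=o(\sqrt n)$ and $r\sqrt n\to\infty$.

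Let $\xi\sim N(0,1)$ be independent of $z$. Take $x=(n^{-6}\xi,z)$ and $g^*=\theta^*\xi$, where $\theta^*=r\sqrt{1-3\delta}$. Define

$$\mathcal B=\{(n^6\theta,w):\ 0\le\theta\le r,\ \ |w_B|_1\le b\text{ for every block }B\},\qquad\Lambda=[n^{-13},n^2].$$

With $d=\theta^*-\theta$ we have $\|g_\beta-g^*\|^2=d^2+|w|^2\le2r^2$. So A.1 holds.

Adding the first-order conditions at $\lambda$ and $\lambda'$ gives $\langle\lambda\beta-\lambda'\beta',\beta-\beta'\rangle\le0$. Hence $|\beta-\beta'|\le|\lambda-\lambda'||\beta'|/\lambda\le n^{20}|\lambda-\lambda'|$. Since $\Sigma\preceq I$, A.2 holds.

**2. Collect the likely events**

Consider one training set $(\xi,Z,\epsilon)$, and let $Z_j$ be the columns of $Z$. Put

$$T_B=\max_{j\in B}|Z_j^T\epsilon|/|\epsilon|.$$

These variables are independent, with mean $t$ and variance at most $1$. Let $w^\circ$ maximize $\epsilon^TZw$ over the feasible $w$. Splitting $Z$ along $\epsilon$ and its orthogonal complement shows that $|Zw^\circ|^2=(b\sum_BT_B)^2+r^2\chi^2_{m-1}$.

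With probability $1-O(1/n)$, all of the following hold:

$$\begin{gathered}0.9\sqrt m\le|\epsilon|,|\xi|\le1.1\sqrt m,\qquad b\sum_BT_B\le2\gamma\sqrt m,\qquad |Zw^\circ|^2\le6\gamma^2m,\\ \max_j|Z_j|^2\le2m,\qquad \max_j\sum_i\epsilon_i^2Z_{ij}^2\le4m.\end{gathered}\tag{6}$$

The first line follows from Chebyshev's inequality. The second follows from Bernstein's inequality given $\epsilon$ and a union bound, using $\max_i\epsilon_i^2\le4\log n$ and $\log p\cdot\log n=o(n)$. So (6) holds in all folds with high probability.

Let $\varrho=\epsilon+d\xi-Zw$ be the residual of any feasible point. Projecting on $\epsilon$ and using (6),

$$|\varrho|\ge(0.9-1.1r-2\gamma)\sqrt m\ge\sqrt m/2.$$

**3. Show that lightly penalized fits are almost vertices**

Put $\lambda_0=n^{-10}$. We claim that with high probability, for all folds and all $\lambda\le\lambda_0$, at most $2n$ of the fitted blocks $w_B$ fail to be vertices $\pm be_j$.

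By the first-order condition, $w_B$ maximizes the inner product with $Z_B^T\varrho-m\lambda w_B$ over the $\ell_1$ ball. If $w_B$ is not a vertex, the two largest absolute entries of this vector are equal.

Fix an $n^{-11}$-net of the unit sphere in $\mathbb R^m$ with at most $n^{12n}$ points. Let $u$ be the net point closest to $\varrho/|\varrho|$. By Step 2, the vectors $(Z_B^T\varrho-m\lambda w_B)/|\varrho|$ and $Z_B^Tu$ differ by at most $\lambda_0$ in each entry. So in every non-vertex block, the two largest absolute entries of $Z_B^Tu$ are within $2\lambda_0$ of each other.

For a fixed $u$, these events are independent across blocks. Given that the second largest entry is $x$, the largest has density at most $x+1$, by the usual bound on the normal hazard rate. Each event therefore has probability at most $2\lambda_0(t+1)$. The chance that some fold and some net point have $2n$ such blocks is at most

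$$Kn^{12n}\big(2s\lambda_0(t+1)\big)^{2n}\le Kn^{12n}n^{-16n}\to0.$$

This proves the claim. Since $2n\le2\delta s$, it follows that

$$|w|^2\ge(1-2\delta)r^2\quad\text{for all }\lambda\le\lambda_0.\tag{7}$$

**4. Find what cross-validation selects**

On (6), comparison with $\beta=0$ gives $\lambda(n^{12}\theta^2+|w|^2)\le2$. For $\lambda\ge\lambda_0$ this forces $\theta\le2/n=o(r)$. At $\lambda=n^2$ it also forces $|w|=o(r)$, so the squared error there is $(1-3\delta+o(1))r^2$.

By Lemma 5.0.2, $CV(\lambda)$ equals the mean squared error of the $K$ fits plus a term free of $\lambda$, up to $o_p(r^2)$ uniformly in $\lambda$. With (7), this gives $\hat\lambda>\lambda_0$ with high probability. All $K$ signal coefficients are then $o(r)$, and

$$E\|\hat g_{MCV}-g^*\|^2\ge(1-3\delta-o(1))r^2.$$

The two cases $\lambda\le\lambda_0$ and $\lambda\ge\lambda_0$ also give the stated bound for single fits. Steps 2 and 3 apply unchanged to the full sample, because $bst\le\gamma\sqrt n$.

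**5. Show that two folds choose different vertices**

From now on $\lambda=n^{-13}$. Fix $k\ne l$, and let $w^k$ and $w^l$ be the fitted coefficients. For a block $B$ and a vector $v$ with $|v|_1\le b$, define

$$S_B(v)=\frac1b\sum_{i\in D_k}\epsilon_iz_{i,B}^Tv,\qquad U_B=\frac1b\sum_{i\in D_{-l}}\epsilon_iz_{i,B}^Tw_B^l.$$

We first show that $U_B$ is usually large. On $D_{-l}$, compare the fit with the point that has the same $\theta$ and has $w=w^\circ$. On (6) this gives

$$b\sum_B\big(|\epsilon|T_B-U_B\big)=\epsilon^TZ(w^\circ-w^l)\le\tfrac12|d\xi-Zw^\circ|^2+\tfrac12m\lambda r^2\le C\gamma^2m.$$

Every term $|\epsilon|T_B-U_B$ is nonnegative. It is at least $t\sqrt m/5$ when $T_B\ge t/2$ and $U_B<t\sqrt m/4$. So there are at most $C\gamma s$ blocks of this kind. Also $P(T_B<t/2)\le4/t^2$. For large $n$, therefore,

$$\frac1s\sum_BP\big(U_B<t\sqrt m/4\big)\le C\delta.\tag{8}$$

Put $H=t\sqrt m/(8(K-1))$. Then $H^2/n_V=t^2/(64(K-1))\ge c/\delta$.

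The fit $w^k$ is independent of $D_k$, so $ES_B(w_B^k)^2\le n_V$. Hence

$$P\big(S_B(w_B^k)>H\big)\le C\delta.$$

For $w^l$, condition on $D_{-l}$ as an unordered set. This determines $w^l$, $U_B$ and the event (6). It leaves $D_k$ a uniformly random subset of size $n_V$. Thus $S_B(w_B^l)$ has conditional mean $U_B/(K-1)$. On (6), its conditional variance is at most

$$\frac{n_V}{m}\sum_{i\in D_{-l}}\epsilon_i^2\big(z_{i,B}^Tw^l_B/b\big)^2\le\frac{n_V}m\max_j\sum_i\epsilon_i^2Z_{ij}^2\le4n_V.$$

When $U_B\ge t\sqrt m/4$ the mean is at least $2H$. In that case $S_B(w_B^l)\le H$ has conditional probability at most $C\delta$.

Equal vectors have equal scores. Together with (8), this gives $s^{-1}\sum_BP(w_B^k=w_B^l)\le C\delta$. Distinct vertices have nonpositive inner product, and any block contributes at most $b^2$. By Step 3,

$$E\langle w^k,w^l\rangle\le C\delta r^2.\tag{9}$$

**6. Show that the signal is recovered**

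Fix a training set. Let $\pi(v)=Zw(v)$, where $w(v)$ minimizes $|v-Zw|^2+m\lambda|w|^2$ over the feasible $w$. The first-order conditions give

$$\langle v-v',\pi(v)-\pi(v')\rangle\ge|\pi(v)-\pi(v')|^2,\qquad\pi(0)=0.$$

So $|\pi(v)|\le|v|$, and $F(u)=\langle\xi,\pi(\epsilon+u\xi)\rangle$ is nondecreasing in $u\in\mathbb R$.

The first-order condition for $\theta$, in the direction of $\theta^*$, is $d\,(\xi^T\varrho-m\theta/n)\le0$. Since $\xi^T\varrho=\xi^T\epsilon+d|\xi|^2-F(d)$ and $|d|\le r$, we get

$$|d|\,|\xi|^2\le|\xi^T\epsilon|+|F(0)|+F(r)-F(-r)+r.$$

The first two terms on the right have mean at most $\sqrt m$ each.

For $v=\epsilon+r\xi$ we have $E[\xi\mid v,Z]=rv/(1+r^2)$. Also $\langle v,\pi(v)\rangle\le\max_wv^TZw$, whose mean given $v$ is $|v|\,bst$. Therefore

$$EF(r)=\frac r{1+r^2}E\langle v,\pi(v)\rangle\le r\gamma m.$$

In the same way $-EF(-r)\le r\gamma m$. It follows that $E|d|\le4\gamma r+O(m^{-1/2})$. So $Ed^2\le rE|d|\le C\delta r^2$ for large $n$.

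Combining this with (9) and $|w^k|\le r$,

$$\bar R(n^{-13})\le Ed^2+\frac{r^2}K+\frac{K-1}KE\langle w^1,w^2\rangle\le\Big(\frac1K+C\delta\Big)r^2.\qquad∎$$

## 3 Theorem 3: a matching upper bound for convex penalties

Consider the Gaussian model of Section 2, and put $\Phi^2=\sigma^2+G^2$.

**(a)** Under A.1, for every $K\ge2$ and every $\lambda$,

$$\Big(\sqrt{R(\lambda)}-\sqrt{\bar R(\lambda)}\Big)^2\le\frac{\Phi^4}{\sigma^2}\left(\frac4K+C\sqrt{\frac{\log n}n}\right).$$

**(b)** Under A.1 and A.2, for every $a>0$,

$$E\|\hat g_{MCV}-g^*\|^2\le(1+a)\min_\lambda\bar R(\lambda)+C\,\frac{1+a}a\,\frac{\Phi^4}{\sigma^2}\left(\frac1K+\frac{J\log n}{n_V}\right).$$

Neither bound involves the dimension or $\Sigma$. The penalty need not be smooth, separable or strongly convex.

### Proof

The averaged fit is nearly as good as each single fit, both in residual and in penalty. If it were much closer to $g^*$, there would be coefficients at an intermediate distance with a smaller training criterion than the fits themselves. We make this precise with Gordon's comparison theorem [12, 13] and the concavity of localized Gaussian widths, as used by Chatterjee [14].

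**1. Rewrite the problem**

Fix $\lambda$. Represent $\beta$ by $v=(u,\sigma)$, where $u=\Sigma^{1/2}(\beta^*-\beta)$. Then $\|g_\beta-g^*\|=|u|$. The residual vector is $Av$, where $A=[X\Sigma^{-1/2},\epsilon/\sigma]$ has independent standard normal entries.

Put $\phi(r)=\sqrt{\sigma^2+r^2}$, so that $|v|=\phi(|u|)$. With $\zeta$ a standard normal vector, define

$$V_{t,r}=\{v:\ \beta\in\mathcal B,\ P_\lambda(\beta)\le t,\ |u|\le r\},\qquad W(t,r)=\frac1{\sqrt m}E\max_{v\in V_{t,r}}\zeta^Tv.$$

A Minkowski average of the sets $V_{t,r}$ lies in the set with the averaged indices. So $W$ is jointly concave where the sets are nonempty. It is also nonnegative and nondecreasing in each argument.

Let $v_k=(u_k,\sigma)$ be the fit on $D_{-k}$. Let $t_k$ be its penalty, $r_k=|u_k|$ its error, and $\rho_k=|A_{-k}v_k|/\sqrt m$ its residual. Let $\bar v$ be the averaged fit and $\bar r$ its error. Put

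$$\bar t=\frac1K\sum_kt_k,\qquad\rho^2=\frac1K\sum_k\rho_k^2.$$

Write $r^+$ for $r$ rounded up to a multiple of $G/n$. Let $A'_{-k}$ be $A_{-k}$ together with the first row of fold $k$.

Apply Lemma 5.0.1 to the family $(V_{t,r})_t$, for each of the $n+1$ grid values of $r$ and each of the matrices $A$, $A_{-k}$ and $A'_{-k}$. All conclusions hold together with probability $1-C/n^2$, and we work on this event. We write $\Delta$ for any term of the form $C\Phi\sqrt{\log n/n}$.

**2. Bound the widths from below**

Part (i) of the lemma, applied to $v_k$, gives

$$W(t_k,r_k^+)\ge\phi(r_k)-\rho_k-\Delta.$$

Split each $Av_k$ into its training rows and its validation rows. The $K$ validation parts have disjoint supports, and their squared norms add up to $n\,CV$. Hence

$$\frac{|A\bar v|}{\sqrt n}\le\rho+\frac{\sqrt{CV}}K.$$

By convexity $\bar v\in V_{\bar t,\bar r^+}$. Part (i) for the full matrix, with $m\le n$ and $W\ge0$, gives

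$$W(\bar t,\bar r^+)\ge\phi(\bar r)-\rho-\frac{\sqrt{CV}}K-\Delta.$$

Let $\nu$ be the probability measure with mass $1/2$ at $\bar r$ and mass $1/(2K)$ at each $r_k$. Let $r_0$ be its mean. By concavity and monotonicity there is a grid point $r'\le r_0+2G/n$ with $V_{\bar t,r'}$ nonempty and

$$W(\bar t,r')\ge\int\phi\,d\nu-\rho-\frac{\sqrt{CV}}{2K}-\Delta.\tag{10}$$

**3. Bound the same width from above**

By part (ii) of the lemma, for each $k$ there is $v_k'\in V_{\bar t,r'}$ with

$$\frac{|A'_{-k}v'_k|}{\sqrt m}\le\max(Q,0),\qquad Q=\phi(r_0)-W(\bar t,r')+\Delta.$$

Suppose that $Q\le0$, and pick $k$ with $t_k\ge\bar t$. Then $v'_k$ has zero training residual and penalty at most $t_k$. By uniqueness $v_k'=v_k$. So $v_k$ is orthogonal to the extra row of $A'_{-k}$. This has probability zero, because that row is independent of $v_k$ and $v_k\ne0$.

Hence $Q>0$ almost surely on our event. Optimality of $v_k$ gives $\rho_k^2+t_k\le Q^2+\bar t$ for every $k$. Averaging over $k$ cancels the penalties and leaves $\rho\le Q$. That is,

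$$W(\bar t,r')\le\phi(r_0)-\rho+\Delta.\tag{11}$$

**4. Use the curvature of $\phi$**

From (10) and (11),

$$\int\phi\,d\nu-\phi(r_0)\le\frac{\sqrt{CV}}{2K}+\Delta.$$

On $[0,G]$ we have $\phi''\ge\sigma^2/\Phi^3$. The variance of $\nu$ is at least $\frac1{4K}\sum_k(r_k-\bar r)^2$. So

$$\frac1K\sum_k(r_k-\bar r)^2\le\frac{8\Phi^3}{\sigma^2}\left(\frac{\sqrt{CV}}{2K}+\Delta\right).$$

Take expectations, using $E\,CV=\sigma^2+R\le\Phi^2$. The exceptional event contributes at most $CG^2/n^2$. By Minkowski's inequality, the mean of the left side is at least $(\sqrt R-\sqrt{\bar R})^2$. This proves (a).

**5. Add the cost of selection**

Let $h=J\log n/n_V$. If $h>1$, part (b) is trivial. Otherwise let $L$ be as in Lemma 5.0.2. On the event of that lemma, $CV(\hat\lambda)\le CV(\lambda)$ implies

$$L(\hat\lambda)-L(\lambda)\le C\Phi\sqrt h\Big(\sqrt{L(\hat\lambda)}+\sqrt{L(\lambda)}\Big)+C\Phi^2h.$$

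Hence $\sqrt{L(\hat\lambda)}\le\sqrt{L(\lambda)}+C\Phi\sqrt h$. Since $\|\hat g_{MCV}-g^*\|^2\le L(\hat\lambda)\le G^2$, we obtain for every $\lambda$

$$\big(E\|\hat g_{MCV}-g^*\|^2\big)^{1/2}\le\sqrt{R(\lambda)}+C\Phi\sqrt h.\tag{12}$$

Insert (a), and note that $2\sqrt{\log n/n}\le1/K+\log n/n_V$. The inequality $(x+y)^2\le(1+a)x^2+(1+1/a)y^2$ then gives (b). ∎

## 4 Corollary for $K$ that changes with $n$

Fix $a>0$. Let $\mathcal R_n$ be the supremum of

$$E\|\hat g_{MCV}-g^*\|^2-(1+a)\min_\lambda\bar R(\lambda)$$

over the Gaussian problems satisfying A.1 and A.2 with $G=\sigma$, $J=1$ and $\kappa=20$.

If $K<1+a$, then $\mathcal R_n=O(\sigma^2\log n/n)$.

If $K=K_n>1+a$ and $K=o(\sqrt{n/\log n})$, then for large $n$

$$c_a\frac{\sigma^2}K\le\mathcal R_n\le C_a\frac{\sigma^2}K,$$

where $c_a,C_a>0$ depend only on $a$.

### Proof

The first statement follows from (12) and Theorem 1(a).

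In the second, the upper bound is Theorem 3(b), since $\log n/n_V=o(1/K)$. For the lower bound, let $K_0$ be the least integer above $1+a$. Choose $\eta$ with $1-\eta>(1+a)(1/K_0+\eta)$, and apply Theorem 2 with $r^2=c\eta^4\sigma^2/K$. ∎

In this range the remainder against the best average decreases with $K$, whereas the remainder in (1) increases. We have not determined its exact order for larger $K$, or its exact dependence on $a$.

## 5 Appendix

### 5.0.1 Lemma: Residuals over nested sets

Let $(S_t)$ be a nested family of nonempty compact convex sets in the centered ball of radius $\tau$. Put $\omega(S)=E\max_{v\in S}\zeta^Tv$. Let $A$ be a standard Gaussian matrix with $n'\le n$ rows. With probability at least $1-Cn^{-4}$, the following hold for all $t$:

(i) $|Av|\ge\sqrt{n'}\,|v|-\omega(S_t)-C\tau\sqrt{\log n}$ for every $v\in S_t$.

(ii) $\min_{v\in S_t}|Av|\le\big(\sqrt{n'}\,\tau-\omega(S_t)+C\tau\sqrt{\log n}\big)_+$.

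**Proof**

We use Gordon's theorem [12] in the form given in [13]. For compact sets $S,U$, a continuous function $\psi$, independent standard normal vectors $\zeta,\zeta'$, and any real $q$,

$$P\Big(\min_{v\in S}\max_{u\in U}\,[u^TAv+\psi(v,u)]<q\Big)\le2P\Big(\min_{v\in S}\max_{u\in U}\,\big[|v|\,u^T\zeta'+|u|\,v^T\zeta+\psi(v,u)\big]\le q\Big).$$

First consider a single set $S$, and let $x=4\sqrt{\log n}$.

For (i), take $U$ to be the unit sphere and $\psi=-\sqrt{n'}|v|$. The min-max on the right equals $\min_v[|v|(|\zeta'|-\sqrt{n'})+v^T\zeta]$. By Gaussian concentration it exceeds $-\omega(S)-\tau(2x+1)$, except with probability $2e^{-x^2/2}$.

For (ii), the minimax theorem gives

$$\min_{v\in S}|Av|=\Big(-\min_{|u|=1}\max_{v\in S}v^T(-A^T)u\Big)_+.$$

Apply Gordon's theorem to $-A^T$. The comparison min-max is at least $\max_{v\in S}v^T\zeta-\tau|\zeta'|$. This exceeds $\omega(S)-\tau\sqrt{n'}-2\tau x$, except with probability $2e^{-x^2/2}$.

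For the whole family, let $j_0=\lceil\sqrt{n'}+2x\rceil$. Group the sets by the value of $j=\min\{\lfloor\omega(S_t)/\tau\rfloor,j_0\}$.

In a group with $j<j_0$, apply (i) to the closure of the union and (ii) to the intersection. By nesting, compactness and monotone convergence, both are nonempty compact convex sets with width in $[j\tau,(j+1)\tau]$. So (i) and (ii) hold throughout the group, at an extra cost of $\tau$.

In the last group (i) is trivial, and (ii) for the intersection shows that every minimum is zero. A union bound over the $j_0+1$ groups finishes the proof. ∎

### 5.0.2 Lemma: Validation errors

In the Gaussian model, assume A.1, A.2 and $h=J\log n/n_V\le1$. Put $\Phi^2=\sigma^2+G^2$ and $L(\lambda)=K^{-1}\sum_k\|\hat g_k(\cdot|\lambda)-g^*\|^2$. With probability at least $1-1/n$, for all $\lambda\in\Lambda$,

$$\Big|CV(\lambda)-\frac1n\sum_i\epsilon_i^2-L(\lambda)\Big|\le C\Big(\Phi\sqrt{hL(\lambda)}+\Phi^2h\Big).$$

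**Proof**

Condition on $D_{-k}$ and write $f_\lambda=g^*-\hat g_k(\cdot|\lambda)$. Take an $n^{-\kappa-1}$-net of $\Lambda$ with at most $n^{CJ}$ points.

The excess loss $f_\lambda(x)(2\epsilon+f_\lambda(x))$ has mean $\|f_\lambda\|^2$ and $\psi_1$ norm at most $C\Phi\|f_\lambda\|$. By Bernstein's inequality, with probability $1-n^{-3}$, its average over $D_k$ is within $C\Phi\|f_\lambda\|\sqrt h$ of its mean at every net point.

By A.2, the Gaussian process $\lambda\mapsto f_\lambda(x_i)$ has increments dominated by those of $\sigma n^\kappa\zeta^T\lambda$. The Sudakov–Fernique inequality and Gaussian concentration bound its oscillation on each ball of the net by $C\sigma\sqrt{J\log n}/n\le C\sigma h$. This holds for all balls and all $i\in D_k$ with probability $1-n^{-3}$.

Moving from a net point to any $\lambda$ in its ball therefore changes both the validation loss and $\|f_\lambda\|^2$ by at most $C\Phi^2h$. Take a union bound over $k$, average, and apply the Cauchy–Schwarz inequality. ∎
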